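\documentclass[10pt, journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{condi}{Condition}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\Pe}{P_{\Lambda^*}(e|{\cal D})}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{{\cal K}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Error Probability of Bayesian Classification and the Redundancy of the Bayes Code: Exact Asymptotics for Regular and Singular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test sequence of length $n$ is to be assigned to one of two parametric sources, each known only through a training sequence of length proportional to $n$. Saito and Matsushima stated that minus the logarithm of the conditional Bayes error probability is $n$ times the Chernoff information, up to $O(\ln n)$. We show that their lower bound fails already for Bernoulli sources: the exponent is smaller, and there is a random term of order $\sqrt n$. We determine both terms for general models on arbitrary alphabets. Under a nondegeneracy condition, which holds generically for exponential families, we then determine all further terms up to $o(1)$, almost surely. Neither identifiability nor nonsingular Fisher information is required at the true parameters. The expansion contains the redundancies of the Bayes codes of the training sequences. As a result, the coefficient of $\ln n$ depends on the learning coefficients of the models and can be arbitrarily large when a model is singular.
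\end{abstract}

\section{Introduction}
\subsection{Problem Setup}
For $i=1,2$, let $\{P_{\theta_i}:\theta_i\in\Theta_i\}$ be a known model on a measurable alphabet ${\cal A}$, where $\Theta_i$ is a Borel subset of a Euclidean space. The models may differ, and the index of a parameter shows which one is meant. All distributions have positive densities $P(\cdot|\theta_i)$ with respect to one $\sigma$-finite measure.

The $i$th training sequence $\by_i$ consists of the first $N_i=\lceil\alpha_i n\rceil$ letters of an i.i.d.\ source $P_{\theta_i^*}$, where $\alpha_i>0$. The two sources are independent, their parameters are unknown, and $P_{\theta_1^*}\ne P_{\theta_2^*}$. Having seen ${\cal D}=\{\by_1,\by_2\}$, we must decide which source emitted a further sequence $\bx\in{\cal A}^n$.

\subsection{Related Work}
The information-theoretic study of this problem goes back to Ziv \cite{Ziv} and Gutman \cite{Gutman}. Second-order results under Neyman--Pearson-type criteria are given in \cite{ZTM}, \cite{HRK}, and sequential rules are treated in \cite{HTK}.

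The Bayesian criterion used here is that of Merhav and Ziv \cite{MZ}, who studied its first-order term for finite-alphabet Markov sources by counting types. For the model of all distributions on a finite alphabet, that method yields our exponent, and we claim no novelty for the exponent in this case. The closest work is that of Saito and Matsushima \cite{SM0}, \cite{SM}, from whom we take the idea of relating the error probability to the Bayes code. For regular models and $\alpha_1=\alpha_2$, Theorems 1 and 2 of \cite{SM} state that
\begin{align}
nC^*+O(1)\le-\ln\Pe\le nC^*+\tfrac12\ln n+O(1) \label{claim}
\end{align}
almost surely, with explicit constants. Here $C^*$ is the Chernoff information of the true sources, and $\Pe$ is defined in Section \ref{Form}.

For known distributions, exact large deviation asymptotics are classical \cite{BR}, \cite{ET}, \cite{Iltis}. Braca {\it et al.} \cite{Braca} apply them to decision statistics learned from a training set of fixed size. Li, Liu, and Ying \cite{LLY} find the exponent for two separate families without training data. The codeword length of the Bayes code in singular models was determined by Watanabe \cite{Wat}. His theory has been applied to tests in which the Kullback--Leibler gap between the hypotheses is zero \cite{Kariya}. In our problem the error probability is exponentially small.

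\subsection{Contribution}
First, Theorem \ref{T1} corrects (\ref{claim}) at the same precision $O(\ln n)$, without differentiability or identifiability assumptions. It gives the exponent $E$, the limit law of the $\sqrt n$ term, and a criterion for $E<C^*$.

Second, Theorem \ref{T2}, our main result, gives $\Pe$ up to a factor $1+o(1)$. It covers lattice and nonlattice observations, curved models, and singular true parameters. It assumes that a deterministic minimization problem has a unique nondegenerate solution, and Proposition \ref{P1} verifies this for broad classes of models.

Third, Corollary \ref{C1} gives the coefficients of $\ln n$ and $\ln\ln n$ in terms of the singularities of the models. For detection of a rank-one $p\times p$ signal they are $(p+1)/4$ and $1/2$. All results are for memoryless sources.

\subsection{Organization}
Section \ref{Form} defines the error probability, and Section \ref{Pre} collects facts on the Bayes code. Section \ref{Main} states and proves the two theorems. Section \ref{Ex} evaluates them for two models. Auxiliary results are proved in the appendices.

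\section{Formulation of the Test and Its Error Probability}\label{Form}
Let $H_i$ be the hypothesis that $\bx$ and $\by_i$ share a source, and let $\pi_i>0$ be its prior probability. Let $\mu_i$ be a prior probability measure on $\Theta_i$. As in \cite{MZ}, \cite{SM}, the hypothesis and the two parameters are independent a priori, and the three sequences are independent given these. The density of $\bx$ given ${\cal D}$ and $H_i$ is then
\[
P(\bx|\by_i,H_i)=\int P(\bx|\theta_i)\,\mu_i(d\theta_i|\by_i),
\]
where $\mu_i(\cdot|\by_i)$ is the posterior.

\begin{defi}
A decision rule $\Lambda$ splits ${\cal A}^n$ into measurable acceptance regions $\Lambda_1,\Lambda_2$ depending on ${\cal D}$. Its conditional error probability is $P_\Lambda(e|{\cal D}):=\sum_i\pi_i\int_{\Lambda_i^c}P(\bx|\by_i,H_i)\,d\bx$.
\end{defi}

The optimal rule $\Lambda^*$ selects the larger weighted density, so
\[
\Pe=\int\min_{i=1,2}\{\pi_iP(\bx|\by_i,H_i)\}\,d\bx .
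\]
This is a function of ${\cal D}$. The phrase ``almost surely'' and the symbol $O_P(1)$ (bounded in probability) refer to the true law of the training sources.

\section{Preliminary: Bayes Code and Its Redundancy}\label{Pre}
Consider one model $\{P_\eta\}$ with prior $\mu$, and an i.i.d.\ sequence $s^m$ from $P_{\eta^*}$. The Bayes code \cite{CB}, \cite{MIH} has codeword length and pointwise redundancy
\[
\ell_{\rm Bayes}(s^m)=-\ln\int P(s^m|\eta)\,\mu(d\eta),\qquad R(s^m):=\ell_{\rm Bayes}(s^m)+\ln P(s^m|\eta^*).
\]

\begin{defi}
Let $\cK$ be a compact set of parameters containing $\eta^*$, and let $M\ge1$ be a measurable function on ${\cal A}$.
\begin{itemize}
\item[1)] The model is {\it admissible} if there are $t_0,\kappa>0$ such that $\sup_{\eta\in\cK}\EE_{P_\eta}e^{t_0M}<\infty$ and, for all $\eta,\eta'\in\cK$, $a\in{\cal A}$, and $0<\epsilon\le1/2$,
\[
\Big|\ln\frac{P(a|\eta)}{P(a|\eta')}\Big|\le M(a)\|\eta-\eta'\|,\qquad \mu\{\eta''\in\cK:\|\eta''-\eta\|\le\epsilon\}\ge\epsilon^\kappa .
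\]
\item[2)] It is {\it smooth of dimension $d$} at a point if a neighborhood of that point in $\cK$ is homeomorphic to an open subset of $\mathbb{R}^d$, with the following properties in these coordinates. The prior has a continuous positive density, and $\ln P(a|\cdot)$ is of class $C^3$, with derivatives of orders one to three bounded by $M(a)$. Derivatives are always taken in these coordinates.
\item[3)] It is {\it regular} if it is smooth at $\eta^*$ with positive definite Fisher information, and no other $\eta\in\cK$ gives $P_{\eta^*}$.
\end{itemize}
\end{defi}

\begin{lem}\label{L1}
Let the model be admissible.
\begin{itemize}
\item[1)] Almost surely, $R(s^m)=O(\ln m)$.
\item[2)] Suppose that $\mu(\cK|s^m)\to1$ in probability and that, for some $r>0$ and $q\ge0$,
\begin{align}
\mu\{\eta\in\cK:D(P_{\eta^*}\|P_\eta)\le\epsilon\}\asymp\epsilon^r(\ln(1/\epsilon))^q\qquad(\epsilon\to0). \label{vol}
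\end{align}
If ${\cal A}$ is finite, or all $P_\eta$ are Gaussian with identity covariance, or the model is regular, then
\begin{align}
R(s^m)=r\ln m-q\ln\ln m+O_P(1). \label{red}
\end{align}
\end{itemize}
\end{lem}

These facts are essentially known, and Appendix \ref{A1} gives a short proof. A regular model has $(r,q)=(d/2,0)$, as in \cite{CB}. For the real-analytic models of \cite{Wat}, $r$ is the learning coefficient (real log canonical threshold) and $q+1$ is its multiplicity.

\begin{rem}
The density $P(\bx|\by_i,H_i)$ is determined by two codeword lengths, that of $\by_i$ and that of the concatenation of $\bx$ and $\by_i$. The first is governed by the model near $P_{\theta_i^*}$. For the sequences $\bx$ that cause errors, the second is in general governed by a different point of the model. Their logarithmic terms therefore need not cancel.
\end{rem}

\section{Asymptotic Expansions of $\Pe$}\label{Main}
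Write $z=(\theta_1,\theta_2)$ and $z^*=(\theta_1^*,\theta_2^*)$. For $\lambda\in[0,1]$, put $\lambda_1=\lambda$ and $\lambda_2=1-\lambda$. Define
\begin{gather*}
L_z(a):=\ln\frac{P(a|\theta_1)}{P(a|\theta_2)},\qquad C_\lambda(z):=-\ln\int P(a|\theta_1)^{\lambda_1}P(a|\theta_2)^{\lambda_2}\,da,\\
Q_{z,\lambda}(a):=e^{C_\lambda(z)}P(a|\theta_1)^{\lambda_1}P(a|\theta_2)^{\lambda_2}.
\end{gather*}
The Chernoff information $C^*=\max_\lambda C_\lambda(z^*)$ is attained at a unique $\lambda^*\in(0,1)$. Put $Q^*:=Q_{z^*,\lambda^*}$.

\begin{condi}\label{Co1}
\begin{itemize}
\item[1)] The models are admissible, with compact sets $\cK_1,\cK_2$ and a common function $M$.
\item[2)] $|L_z|\le M$ for all $z\in\cK:=\cK_1\times\cK_2$.
\item[3)] Almost surely, $\limsup_n n^{-1}\ln\mu_i(\Theta_i\setminus\cK_i|\by_i)<-C^*$ for $i=1,2$.
\end{itemize}
\end{condi}

Item 3) is void if $\Theta_i=\cK_i$. Let $R_i$ be the redundancy of the $i$th Bayes code on $\by_i$, and define
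\begin{gather*}
D_i(\theta_i):=\alpha_iD(P_{\theta_i^*}\|P_{\theta_i}),\qquad D_{i,n}(\theta_i):=\frac1n\ln\frac{P(\by_i|\theta_i^*)}{P(\by_i|\theta_i)},\\
\Psi(z,\lambda):=C_\lambda(z)+\lambda_1D_1(\theta_1)+\lambda_2D_2(\theta_2),\qquad \Phi(z):=\max_{0\le\lambda\le1}\Psi(z,\lambda),\qquad E:=\min_{z\in\cK}\Phi(z).
\end{gather*}
Replacing $D_i$ by $D_{i,n}$ defines $\Psi_n$, $\Phi_n$, and $E_n$. Let $\lambda(z)$ be a maximizer of $\Psi(z,\cdot)$. Since $\partial_\lambda^2\Psi=-\Var_{Q_{z,\lambda}}L_z$, it is unique when $P_{\theta_1}\ne P_{\theta_2}$.

\begin{theorem}\label{T1}
Under Condition \ref{Co1}, the following hold.
\begin{itemize}
\item[1)] Almost surely, $E_n\to E\in(0,C^*]$ and
\begin{align}
-\ln\Pe=nE_n+O(\ln n). \label{first}
\end{align}
\item[2)] Let ${\cal M}$ be the set of minimizers of $\Phi$, and suppose that $P_{\theta_1}\ne P_{\theta_2}$ on ${\cal M}$. Then, in distribution,
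\[
\frac{-\ln\Pe-nE}{\sqrt n}\to\min_{z\in{\cal M}}\{\lambda(z)G_1(\theta_1)+(1-\lambda(z))G_2(\theta_2)\}.
\]
Here $G_1,G_2$ are independent centered continuous Gaussian processes, and $G_i$ has the covariance of $\theta_i\mapsto\sqrt{\alpha_i}\ln[P(\cdot|\theta_i^*)/P(\cdot|\theta_i)]$ under $P_{\theta_i^*}$.
\item[3)] If, for some $i$, model $i$ is smooth at $\theta_i^*$ and $\EE_{Q^*}\nabla\ln P(\cdot|\theta_i^*)\ne0$, then $E<C^*$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
In this and the next proof, $n$ is large and $c,K$ are positive constants that change from line to line. They may depend on the realization of the training sources, but not on $n$, $\bx$, $z$, or $\lambda$.

{\it Step 1: Basic identities.} Jensen's inequality gives $C_\lambda(z)\le\EE_{P_{\theta_1}}M\le K$. Hence $Q_{z,\lambda}\le K(P_{\theta_1}+P_{\theta_2})$, and
\begin{align}
\sup_{z\in\cK,\,\lambda\in[0,1]}\EE_{Q_{z,\lambda}}e^{t_0M}<\infty. \label{mom}
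\end{align}
Together with the bounds by $M$, this justifies by dominated convergence the continuity and differentiation of all integrals below. By the Chernoff bound, we can fix $K_0$ so that the set ${\cal T}:=\{\bx:\sum_jM(x_j)\le K_0n\}$ satisfies
\begin{align}
Q_{z,\lambda}^n({\cal T}^c)\le e^{-n(C^*+1)}\qquad\text{for all }z\in\cK,\ \lambda\in[0,1]. \label{Tc}
\end{align}

The functions $D_{i,n}$ almost surely have bounded Lipschitz constants. By the strong law on a countable dense set, they converge uniformly to $D_i$. Thus $\Psi_n\to\Psi$ uniformly and $E_n\to E$. We have $E\le\Phi(z^*)=C^*$. Since $\Phi\ge\max_iD_i$, the equality $\Phi(z)=0$ would force $P_{\theta_i}=P_{\theta_i^*}$ for both $i$, and then $\Phi(z)=C^*>0$. Hence $E>0$.

The posterior has density $e^{R_i-nD_{i,n}}$ with respect to $\mu_i$. Put $A_i(\bx,\theta_i):=P(\bx|\theta_i)e^{-nD_{i,n}(\theta_i)}$ and, for measurable ${\cal B}\subset{\cal A}^n$,
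\[
P^\circ({\cal B}):=\int_{\cal B}\min_i\Big\{\pi_ie^{R_i}\int_{\cK_i}A_i\,d\mu_i\Big\}d\bx .
\]
Item 3) of Condition \ref{Co1} gives
\begin{align}
0\le\Pe-P^\circ({\cal A}^n)\le e^{-n(C^*+c)}. \label{trunc}
\end{align}
Let $\rho_\lambda(s):=\max\{\lambda_1s,-\lambda_2s\}\ge0$ and $S:=\ln(A_1/A_2)$. Then $\min_iA_i=A_1^{\lambda_1}A_2^{\lambda_2}e^{-\rho_\lambda(S)}$, so for every $z$ and $\lambda$,
\begin{align}
\int_{\cal B}\min_iA_i(\bx,\theta_i)\,d\bx=e^{-n\Psi_n(z,\lambda)}\,\EE_{Q^n_{z,\lambda}}\big[1_{\cal B}\,e^{-\rho_\lambda(S)}\big]. \label{tilt}
\end{align}

{\it Step 2: Upper bound on the error.} For $\bx\in{\cal T}$, the function $\ln A_i(\bx,\cdot)$ is $Kn$-Lipschitz. It therefore varies by $O(1)$ on a ball of radius $1/n$, and such a ball has prior mass at least $n^{-\kappa}$. Using the balls around the maximizers, we obtain on ${\cal T}$
\begin{align}
\max_{\cK_i}A_i\le n^K\int_{\cK_i}A_i\,d\mu_i,\qquad \min_i\max_{\cK_i}A_i\le n^K\int_{\cK}\min_iA_i\;d\mu_1d\mu_2. \label{balls}
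\end{align}
We integrate the second inequality over ${\cal B}\cap{\cal T}$ and use (\ref{tilt}) and $R_i=O(\ln n)$. On ${\cal T}^c$ we use (\ref{Tc}) with $\lambda=1$. This gives
\begin{align}
P^\circ({\cal B})\le e^{-n(C^*+1)}+n^K\sup_{z\in\cK}\inf_\lambda e^{-n\Psi_n(z,\lambda)}Q^n_{z,\lambda}({\cal B}). \label{loc}
\end{align}
With ${\cal B}={\cal A}^n$ and (\ref{trunc}), we get $\Pe\le n^Ke^{-nE_n}$.

{\it Step 3: Lower bound on the error.} Let $z$ minimize $\Phi_n$, let $\lambda$ maximize $\Psi_n(z,\cdot)$, and work under $Q^n_{z,\lambda}$. We have $\EE S=-n\,\partial_\lambda\Psi_n$. So $\EE S=0$ if $0<\lambda<1$, while $\EE S\ge0$ if $\lambda=0$ and $\EE S\le0$ if $\lambda=1$. In each case $\rho_\lambda(S)\le|S-\EE S|$.

The variable $S-\EE S$ is a sum of $n$ independent copies of $Y=L_z-\EE L_z$. Put $\varsigma^2:=\EE Y^2\le K$. Splitting at $|Y|=K_1\ln n$ and using (\ref{mom}) gives $\EE|Y|^3\le K_1\varsigma^2\ln n+1/n$ for a suitable $K_1$. Let $t:=(4K_1+1)\ln n$. If $n\varsigma^2\le t^2/2$, Chebyshev's inequality gives $\mathbb{P}[|S-\EE S|\le t]\ge1/2$. Otherwise $\EE|Y|^3/\varsigma^2\le K_1\ln n+1$. A standard normal variable lies in $[-u,u]$ with probability at least $u/2$ for $u\le\sqrt2$, so the Berry--Esseen theorem gives
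\[
\mathbb{P}[|S-\EE S|\le t]\ge\frac{t/2-2K_1\ln n-2}{\varsigma\sqrt n}\ge\frac c{\sqrt n}.
\]
In both cases (\ref{Tc}) yields $\EE[1_{\cal T}e^{-\rho_\lambda(S)}]\ge n^{-K}$. By the first inequality in (\ref{balls}), (\ref{tilt}), and $R_i=O(\ln n)$, we get $\Pe\ge n^{-K}e^{-nE_n}$. This proves 1).

{\it Step 4: Limit law.} We use the delta method for optimal values (cf.\ \cite{Shapiro}). I.i.d.\ random functions on a compact Euclidean set obey the central limit theorem in the uniform norm if their values and Lipschitz constants are square integrable \cite{JM}. Hence $\Delta_n:=\sqrt n(\Psi_n-\Psi)$ converges in law to $\Delta:=\lambda_1G_1+\lambda_2G_2$. By Skorokhod's representation, we may assume that it converges uniformly.

If $z_n$ minimizes $\Phi_n$, then $\sqrt n(E_n-E)\ge\Delta_n(z_n,\lambda(z_n))$. Every limit point of $(z_n,\lambda(z_n))$ has the form $(z,\lambda(z))$ with $z\in{\cal M}$. Conversely, let $z\in{\cal M}$ and let $\lambda^{(n)}$ maximize $\Psi_n(z,\cdot)$. Then $\lambda^{(n)}\to\lambda(z)$ and $\sqrt n(E_n-E)\le\Delta_n(z,\lambda^{(n)})$. Thus $\sqrt n(E_n-E)\to\min_{\cal M}\Delta(z,\lambda(z))$, and 2) follows from (\ref{first}).

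{\it Step 5: Strict inequality.} For $Q$ of the form $Q_{z',\lambda'}$, put $f_i(\theta_i;Q):=D(Q\|P_{\theta_i})+D_i(\theta_i)$. Expanding the divergences gives
\begin{align}
\Psi(z,\lambda)=\lambda_1f_1(\theta_1;Q)+\lambda_2f_2(\theta_2;Q)-D(Q\|Q_{z,\lambda}),\qquad \partial_\lambda\Psi=f_1(\theta_1;Q_{z,\lambda})-f_2(\theta_2;Q_{z,\lambda}). \label{var}
\end{align}
In particular, $f_i(\theta_i^*;Q^*)=C^*$ for both $i$. Suppose the hypothesis of 3) holds for $i=1$. As $\nabla D_1(\theta_1^*)=0$, the gradient of $f_1(\cdot;Q^*)$ at $\theta_1^*$ is nonzero, so $f_1(\theta_1;Q^*)<C^*$ for some $\theta_1$. At $z=(\theta_1,\theta_2^*)$, (\ref{var}) gives $\Psi(z,\lambda)<C^*$ for $\lambda>0$, and $\Psi(z,0)=0$. Hence $\Phi(z)<C^*$. The case $i=2$ is symmetric.
\end{IEEEproof}

\begin{rem}
Bernoulli models with uniform priors satisfy the assumptions of \cite{SM}, and they satisfy Condition \ref{Co1} by Proposition \ref{P1} below. The mean of $Q^*$ lies strictly between the two true means, so part 3) applies. Hence the lower bound in (\ref{claim}) is false, and the upper bound is loose by a term linear in $n$. Appendix B of \cite{SM} takes the maximum likelihood estimator computed from $(\bx,\by_i)$ to converge to $\theta_i^*$. This fails for the atypical $\bx$ that dominate the error probability.
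\end{rem}

To reach precision $o(1)$, we add a condition at the minimizer of $\Phi$. It requires no regularity at $z^*$ unless $z^*$ is that minimizer.

\begin{condi}\label{Co2}
\begin{itemize}
\item[1)] $\Phi$ has a unique minimizer $\tilde z=(\tilde\theta_1,\tilde\theta_2)$ on $\cK$, with $P_{\tilde\theta_1}\ne P_{\tilde\theta_2}$ and $\tilde\lambda:=\lambda(\tilde z)\in(0,1)$.
\item[2)] Model $i$ is smooth of dimension $d_i$ at $\tilde\theta_i$, with prior density $w_i$.
\item[3)] $\nabla^2\Phi(\tilde z)$ is positive definite.
\end{itemize}
\end{condi}

The Hessian in 3) exists by 1), 2), and the implicit function theorem. Put $\tilde Q:=Q_{\tilde z,\tilde\lambda}$, $L:=L_{\tilde z}$, $\sigma^2:=\Var_{\tilde Q}L$, $f_i:=f_i(\cdot;\tilde Q)$, and $J_i:=\nabla^2f_i(\tilde\theta_i)$. With derivatives of $\Psi$ and $\Psi_n$ taken in $(z,\lambda)$, define
\begin{gather*}
{\sf H}:=\nabla^2\Psi(\tilde z,\tilde\lambda),\qquad X_n:=\sqrt n\,(\Psi_n(\tilde z,\tilde\lambda)-E),\qquad \zeta_n:=\sqrt n\,\nabla\Psi_n(\tilde z,\tilde\lambda),\\
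\Gamma:=\sqrt{\frac{\det(\tilde\lambda_1J_1)\det(\tilde\lambda_2J_2)}{\det\nabla^2\Phi(\tilde z)}},\qquad \gamma:=\ln\frac{\sqrt{2\pi}\,\sigma\tilde\lambda_1\tilde\lambda_2}{\Gamma}+\sum_{i=1}^2\tilde\lambda_i\ln\frac{\sqrt{\det J_i}}{\pi_iw_i(\tilde\theta_i)} .
\end{gather*}
The proof shows that $J_i$ is positive definite and ${\sf H}$ is invertible. Up to $O(n^{-1/2})$, both $X_n$ and $\zeta_n$ are normalized centered sums over the training letters. They are therefore asymptotically normal, and the limiting variance of $X_n$ is
\[
v=\sum_{i=1}^2\tilde\lambda_i^2\alpha_i\Var_{P_{\theta_i^*}}\ln\frac{P(\cdot|\theta_i^*)}{P(\cdot|\tilde\theta_i)} .
\]
We call $L$ {\it lattice} if $L\in l_0+h\mathbb{Z}$ almost everywhere for some $l_0$ and $h>0$, and we then take $h$ maximal.

\begin{theorem}\label{T2}
Under Conditions \ref{Co1} and \ref{Co2}, almost surely,
\begin{align}
-\ln\Pe={}&nE+\sqrt nX_n+\frac12\ln n+\sum_{i=1}^2\tilde\lambda_i\Big(\frac{d_i}2\ln\frac n{2\pi}-R_i\Big)\notag\\
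&-\frac12\zeta_n^\top{\sf H}^{-1}\zeta_n+\gamma-\ln\Omega_n+o(1). \label{main}
\end{align}
If $L$ is not lattice, then $\Omega_n=1$. If $L$ is lattice, then $\Omega_n$ is given by (\ref{Om}) and lies between two positive constants depending only on $h$ and $\tilde\lambda$.
\end{theorem}

\begin{IEEEproof}
{\it Step 1: Geometry at $\tilde z$.} By (\ref{var}), $f_1(\tilde\theta_1)=f_2(\tilde\theta_2)=E$. For $\theta_1\ne\tilde\theta_1$, it also gives $E<\Phi(\theta_1,\tilde\theta_2)\le\max\{f_1(\theta_1),E\}$. Hence $f_1\ge\Phi(\cdot,\tilde\theta_2)$, with equality at $\tilde\theta_1$. It follows that $\tilde\theta_1$ is the unique minimizer of $f_1$ and that $J_1$ is positive definite. The same holds for $i=2$.

Let $\psi$ be the vector obtained by stacking the two scores $\nabla\ln P(\cdot|\tilde\theta_i)$. Put $B:={\rm diag}(\tilde\lambda_1I_{d_1},\tilde\lambda_2I_{d_2})$ and $J:={\rm diag}(J_1,J_2)$. With covariances taken under $\tilde Q$, put
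\[
\Sigma:=\Cov(\psi)-\sigma^{-2}\Cov(\psi,L)\Cov(\psi,L)^\top .
\]
Since $\nabla f_i(\tilde\theta_i)=0$, the blocks of ${\sf H}$ are
\[
\Psi_{zz}=BJ-B\Cov(\psi)B,\qquad\Psi_{z\lambda}=-B\Cov(\psi,L),\qquad\Psi_{\lambda\lambda}=-\sigma^2 .
\]
The Hessian of $\Phi$ is the Schur complement
\begin{align}
\nabla^2\Phi=\Psi_{zz}-\Psi_{z\lambda}\Psi_{z\lambda}^\top/\Psi_{\lambda\lambda}, \label{schur}
\end{align}
which equals $BJ-B\Sigma B$ at $\tilde z$. Hence $\det{\sf H}=-\sigma^2\det\nabla^2\Phi(\tilde z)\ne0$, and $JB^{-1}-\Sigma$ is positive definite. Let $V\sim N(0,\Sigma)$, which may be degenerate. For $u=(u_1,u_2)$, put $W_i(u):=\frac12u_i^\top J_i^{-1}u_i$. The Gaussian integral gives
\begin{align}
\EE e^{\tilde\lambda_1W_1(V)+\tilde\lambda_2W_2(V)}=\det(I-\Sigma BJ^{-1})^{-1/2}=\Gamma. \label{gauss}
\end{align}

{\it Step 2: The empirical critical point.} Define
\[
b_i:=\frac{\pi_ie^{R_i}w_i(\tilde\theta_i)}{\sqrt{\det J_i}}\Big(\frac{2\pi}n\Big)^{d_i/2},\qquad\bar A_i:=b_iA_i,\qquad\bar\Psi:=\Psi_n-\frac1n\sum_i\lambda_i\ln b_i,
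\]
and put $\bar\Phi:=\max_\lambda\bar\Psi$ and $\bar E:=\min_{\cK}\bar\Phi$. Barred quantities depend on $n$ and ${\cal D}$. Identity (\ref{tilt}) also holds for $\bar A_i$ and $\bar\Psi$. From now on we fix a typical realization of the training sources.

By Lemma \ref{L1}, $\ln b_i=O(\ln n)$, so $\bar\Psi\to\Psi$ uniformly. Put $\epsilon_n:=\sqrt{(\ln\ln n)/n}$. By the law of the iterated logarithm, the first and second derivatives of $\bar\Psi-\Psi$ at $(\tilde z,\tilde\lambda)$ are $O(\epsilon_n)$. The third derivatives of $\bar\Psi$ are bounded near this point.

Choose a small fixed product of balls ${\cal N}={\cal N}_1\times{\cal N}_2$ around $\tilde z$. For $z\in{\cal N}$, the maximizer of $\bar\Psi(z,\cdot)$ is unique and close to $\tilde\lambda$, and the Schur complement formula gives $\nabla^2\bar\Phi\succeq cI$. Hence $\bar\Phi$ has a unique minimizer $\bar z\to\tilde z$, with maximizer $\bar\lambda\to\tilde\lambda$, and
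\begin{align}
\nabla\bar\Psi(\bar z,\bar\lambda)=0,\qquad\bar\Phi(z)\ge\bar E+c\|z-\bar z\|^2\quad(z\in{\cal N}). \label{grow}
\end{align}
Taylor expansion of the first equation yields
\[
(\bar z,\bar\lambda)-(\tilde z,\tilde\lambda)=-{\sf H}^{-1}\nabla\bar\Psi(\tilde z,\tilde\lambda)+O(\epsilon_n^2)=O(\epsilon_n).
\]
We have $\sqrt n\,\nabla\bar\Psi(\tilde z,\tilde\lambda)=\zeta_n+O(n^{-1/2}\ln n)$ and $n\epsilon_n^3\to0$. Expanding $\bar\Psi$ itself therefore gives
\begin{align}
n\bar E=nE+\sqrt nX_n-\sum_i\tilde\lambda_i\ln b_i-\tfrac12\zeta_n^\top{\sf H}^{-1}\zeta_n+o(1). \label{Ebar}
\end{align}

Put $\bar Q:=Q_{\bar z,\bar\lambda}$ and $\beta_n:=\sqrt n\,(\bar\theta_1-\tilde\theta_1,\ \tilde\theta_2-\bar\theta_2)$. In the lattice case, put
\[
\tau_n:=n(l_0-\EE_{\bar Q}L),\qquad\omega(s):=\tilde\lambda_1\tilde\lambda_2h\sum_{k\in\mathbb{Z}}e^{-\rho_{\tilde\lambda}(s+kh)} .
\]
The function $\omega$ is continuous, positive, and periodic. In the nonlattice case, put $\tau_n:=0$ and $\omega:=1$. Define, with the expectation over $V$ only,
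\begin{align}
\Omega_n:=\Gamma^{-1}\,\EE\Big[e^{\tilde\lambda_1W_1(V)+\tilde\lambda_2W_2(V)}\,\omega\big(\tau_n+\beta_n\cdot V+W_1(V)-W_2(V)\big)\Big]. \label{Om}
\end{align}
By (\ref{gauss}), $\min\omega\le\Omega_n\le\max\omega$. In view of (\ref{Ebar}), it remains to prove that
\begin{align}
\sigma\sqrt{2\pi n}\,e^{n\bar E}\,\Pe=\frac{\Gamma\,\Omega_n}{\tilde\lambda_1\tilde\lambda_2}+o(1). \label{goal}
\end{align}

{\it Step 3: The sequences that cause errors.} Put
\[
F_i(\theta_i):=\frac1n\ln\frac{A_i(\bx,\tilde\theta_i)}{A_i(\bx,\theta_i)} .
\]
For $\delta>0$, let ${\cal G}_\delta$ be the set of $\bx\in{\cal T}$ such that, for $i=1,2$,
\[
\sup_{\cK_i}|F_i-(f_i-E)|\le\delta,\qquad\|\nabla^2F_i(\tilde\theta_i)-J_i\|\le\delta .
\]
On ${\cal T}$ the functions $F_i$ are $K$-Lipschitz, so the supremum can be controlled on a finite net. Thus $\bx\in{\cal T}$ belongs to ${\cal G}_\delta$ once the empirical means of finitely many functions, each bounded by $KM$, are close enough to their $\tilde Q$-means. The $Q_{z,\lambda}$-means of these functions are continuous in $(z,\lambda)$, and $\lambda(z)\to\tilde\lambda$ as $z\to\tilde z$. By (\ref{mom}), (\ref{Tc}), and the Chernoff bound, there is $c_\delta>0$ such that $Q^n_{z,\lambda(z)}({\cal G}_\delta^c)\le e^{-nc_\delta}$ for all $z$ in a neighborhood of $\tilde z$ depending on $\delta$. After decreasing $c_\delta$, we have $\Phi\ge E+c_\delta$ outside this neighborhood. So (\ref{loc}) shows that $P^\circ({\cal G}_\delta^c)$ decays with an exponent strictly larger than $E$. For the same reason, $\bar Q^n({\cal G}_\delta^c)$ decays exponentially.

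Since $\bar E\to E\le C^*$, we can use (\ref{trunc}) and choose $\delta_n\to0$ so slowly that ${\cal G}:={\cal G}_{\delta_n}$ satisfies
\begin{align}
0\le\Pe-P^\circ({\cal G})\le e^{-n\bar E}/n,\qquad\bar Q^n({\cal G}^c)\le1/n. \label{good}
\end{align}

The following estimates are uniform in $\bx\in{\cal G}$. The third derivatives of $F_i$ are bounded on ${\cal N}_i$. After shrinking ${\cal N}$, we therefore have $cI\preceq\nabla^2F_i\preceq KI$ on ${\cal N}_i$. Outside ${\cal N}_i$ we have $F_i\ge c$, whereas $F_i(\tilde\theta_i)=0$. The minimizer $\hat\theta_i(\bx)$ of $F_i$ is unique and tends to $\tilde\theta_i$, by Step 1 and $\delta_n\to0$. Substituting $\theta_i=\hat\theta_i+u/\sqrt n$ and applying dominated convergence gives
\begin{align}
\pi_ie^{R_i}\int_{\cK_i}A_i\,d\mu_i=(1+o(1))\,\bar A_i(\bx,\hat\theta_i). \label{lap}
\end{align}
Put $U_i:=n^{-1/2}\nabla\ln A_i(\bx,\bar\theta_i)$ and $U:=(U_1,U_2)$. Between $\bar\theta_i$ and $\hat\theta_i$ we have $\nabla^2F_i=J_i+o(1)$. Hence
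\begin{align}
U_i=(J_i+o(1))\sqrt n\,(\hat\theta_i-\bar\theta_i),\qquad\ln\frac{\bar A_i(\bx,\hat\theta_i)}{\bar A_i(\bx,\bar\theta_i)}=(1+o(1))W_i(U). \label{quad}
\end{align}

{\it Step 4: Large values of $U$.} Consider a sum of $n$ i.i.d.\ variables whose variance is bounded below and whose third absolute central moment is bounded above. By the Berry--Esseen theorem,
\begin{align}
\text{the sum falls in any given unit interval with probability at most }K/\sqrt n. \label{conc}
\end{align}
For $z\in{\cal N}$, apply (\ref{tilt}) at the maximizer $\lambda$ of $\bar\Psi(z,\cdot)$, where $\rho_\lambda(s)\ge c|s|$. Summing (\ref{conc}) over unit intervals, as in \cite[Lemma 47]{PPV}, gives
\begin{align}
\int\min_i\bar A_i(\bx,\theta_i)\,d\bx\le Kn^{-1/2}e^{-n\bar\Phi(z)}. \label{pair}
\end{align}
Fix $T>0$, and let $\bx\in{\cal G}$ satisfy $\|U\|>T$. Let $z=\bar z+k/\sqrt n$, with $k\in\mathbb{Z}^{d_1+d_2}$, be a grid point nearest to $(\hat\theta_1,\hat\theta_2)$. Then $z\in{\cal N}$, and $\|k\|\ge cT-K$ by (\ref{quad}). Also $\bar A_i(\bx,\hat\theta_i)\le K\bar A_i(\bx,\theta_i)$, because $\nabla F_i(\hat\theta_i)=0$ and $\nabla^2F_i\preceq KI$. We sum (\ref{pair}) over these grid points and use (\ref{grow}):
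\begin{align}
\sqrt n\,e^{n\bar E}\int_{{\cal G}\cap\{\|U\|>T\}}\min_i\bar A_i(\bx,\hat\theta_i)\,d\bx\le K\sum_{\|k\|\ge cT-K}e^{-c\|k\|^2}=:\varepsilon(T). \label{tail}
\end{align}
The constants do not depend on $T$, so $\varepsilon(T)\to0$ as $T\to\infty$.

{\it Step 5: Bounded values of $U$.} Let $\chi_T$ be a continuous function with values in $[0,1]$, equal to $1$ for $\|u\|\le T$ and to $0$ for $\|u\|\ge T+1$. Put
\[
g_\lambda(s,u):=\chi_T(u)\exp\{\lambda_1W_1(u)+\lambda_2W_2(u)-\rho_\lambda(s+W_1(u)-W_2(u))\}
\]
and $\bar S:=\ln[\bar A_1(\bx,\bar\theta_1)/\bar A_2(\bx,\bar\theta_2)]$. By (\ref{quad}) and the computation leading to (\ref{tilt}),
\begin{align}
e^{n\bar E}\int_{\cal G}\chi_T(U)\min_i\bar A_i(\bx,\hat\theta_i)\,d\bx=(1+o(1))\,\EE_{\bar Q^n}\big[1_{\cal G}\,g_{\bar\lambda}(\bar S,U)\big]. \label{core}
\end{align}
The equation $\nabla\bar\Psi(\bar z,\bar\lambda)=0$ says exactly that $\bar S$ and $U$ have mean zero under $\bar Q^n$. Define
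\[
S':=\sum_{j=1}^n\big(L(x_j)-\EE_{\bar Q}L\big)+\beta_n\cdot U .
\]
By Taylor expansion of $L_z$ at $\bar z$, the difference $\bar S-S'$ is a centered i.i.d.\ sum with variance $O(n\epsilon_n^4)$. By Chebyshev's inequality, $|\bar S-S'|>n^{-1/8}$ has probability $o(n^{-1/2})$.

The function $g_{\bar\lambda}$ is bounded and $\rho_{\bar\lambda}$ is $1$-Lipschitz. By this and (\ref{good}), we may drop $1_{\cal G}$ and replace $\bar S$ by $S'$ in (\ref{core}), at the cost of a factor $1+o(1)$ and an additive $o(n^{-1/2})$. Moreover, $g_{\tilde\lambda}\le K_Te^{-c|s|}$ and $|g_{\bar\lambda}-g_{\tilde\lambda}|\le o(1)e^{-c|s|}$, and (\ref{conc}) applies to $S'$. So (\ref{core}) equals $\EE_{\bar Q^n}g_{\tilde\lambda}(S',U)+o(n^{-1/2})$.

Appendix \ref{A2} proves the following local limit formula. If $g$ is continuous, vanishes for large $\|u\|$, and satisfies $|g(s,u)|\le Ke^{-c|s|}$, then
\begin{align}
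\sigma\sqrt{2\pi n}\,\EE_{\bar Q^n}g(S',U)={\cal L}_ng+o(1),\qquad
{\cal L}_ng:=\begin{cases}\int\EE g(s,V)\,ds&\text{(nonlattice)},\\[1mm] h\sum_{k\in\mathbb{Z}}\EE g(\tau_n+kh+\beta_n\cdot V,V)&\text{(lattice)}.\end{cases} \label{llt}
\end{align}
Since $\int e^{-\rho_\lambda(s)}ds=1/(\lambda_1\lambda_2)$, in both cases
\[
{\cal L}_ng_{\tilde\lambda}=\frac1{\tilde\lambda_1\tilde\lambda_2}\EE\Big[\chi_T(V)e^{\tilde\lambda_1W_1(V)+\tilde\lambda_2W_2(V)}\,\omega\big(\tau_n+\beta_n\cdot V+W_1(V)-W_2(V)\big)\Big].
\]
By (\ref{good}), (\ref{lap}), and (\ref{tail})--(\ref{llt}), the left-hand side of (\ref{goal}) is ${\cal L}_ng_{\tilde\lambda}+O(\varepsilon(T))+o(1)$ for each fixed $T$. By (\ref{gauss}) and the boundedness of $\omega$, the difference ${\cal L}_ng_{\tilde\lambda}-\Gamma\Omega_n/(\tilde\lambda_1\tilde\lambda_2)$ tends to zero as $T\to\infty$, uniformly in $n$. Letting $n\to\infty$ and then $T\to\infty$ proves (\ref{goal}).
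\end{IEEEproof}

As $\zeta_n=O_P(1)$, substituting (\ref{red}) into (\ref{main}) gives the following.

\begin{cor}\label{C1}
Assume Conditions \ref{Co1} and \ref{Co2}, and let model $i$ satisfy (\ref{red}) with exponents $(r_i,q_i)$. Then
\[
-\ln\Pe=nE+\sqrt nX_n+\Big[\frac12+\sum_{i=1}^2\tilde\lambda_i\Big(\frac{d_i}2-r_i\Big)\Big]\ln n+\Big[\sum_{i=1}^2\tilde\lambda_iq_i\Big]\ln\ln n+O_P(1).
\]
\end{cor}

For regular models of dimensions $d_1,d_2$, the two brackets are $1/2$ and $0$. The next proposition, proved in Appendix \ref{A3}, shows how widely the conditions hold.

\begin{prop}\label{P1}
\begin{itemize}
\item[1)] Suppose Condition \ref{Co1} holds and both models are regular. Then Condition \ref{Co2} holds whenever $\min_i\alpha_i\ge\alpha_0$, where $\alpha_0$ depends only on the models, the priors, $\cK$, and $z^*$.
\item[2)] Let both models be full minimal exponential families with open natural parameter spaces and continuous positive prior densities. Suppose that the families coincide or that ${\cal A}$ is finite. Then Condition \ref{Co1} always holds, and Condition \ref{Co2} holds for Lebesgue-almost every $(\alpha_1,\alpha_2,\theta_1^*,\theta_2^*)$.
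\item[3)] In 2), there are no exceptional values if the common model is the family of all positive distributions on a finite alphabet, the Poisson family, or a Gaussian location family.
\end{itemize}
\end{prop}

\section{Numerical Calculation and Example}\label{Ex}
In this section $\alpha_1=\alpha_2=\alpha$ and $\pi_1=\pi_2=1/2$.

\subsection{Bernoulli Model}
Take uniform priors and success probabilities $\theta_1^*=1-\theta_2^*=\theta>1/2$. By Proposition \ref{P1} and symmetry, $\tilde\lambda=1/2$ and $\tilde Q$ is uniform. Minimizing $f_1$ gives $\tilde\theta_1=1-\tilde\theta_2=t:=(\alpha\theta+1/2)/(1+\alpha)$. Hence
\[
E=D(P_{1/2}\|P_t)+\alpha D(P_\theta\|P_t),\qquad v=\frac\alpha2\theta(1-\theta)\Big(\ln\frac{\theta(1-t)}{t(1-\theta)}\Big)^2 .
\]
For $\alpha=2$ and the two cases considered in \cite{SM}, the values are as follows.
\begin{center}
\begin{tabular}{c|ccc}
$\theta$&$C^*$&$E$&$v$\\\hline
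0.55&0.00503&0.00335&0.00112\\
0.7&0.0872&0.0566&0.0190
\end{tabular}
\end{center}

Here $\Sigma=0$, $\Gamma=1$, and $h=2\sigma=2\ln[t/(1-t)]$. Suppose $n$ is even and each training sequence contains exactly its expected number of ones. Then $X_n=0$, $\zeta_n=0$, and $\Omega_n=\omega(0)=(h/4)\coth(h/4)$. With Stirling's formula for $R_i$, (\ref{main}) gives the approximation
\begin{align}
\Pe\approx\sqrt{\frac{\alpha\,t(1-t)}{(1+\alpha)\,\theta(1-\theta)}}\ \frac{e^{-nE}}{(2t-1)\sqrt{2\pi n}}. \label{bern}
\end{align}
The exact value is $\mathbb{P}[Y>n/2]+\frac12\mathbb{P}[Y=n/2]$, where $Y$ is beta-binomial with parameters $(n,\ \alpha n(1-\theta)+1,\ \alpha n\theta+1)$. The next table lists $-\ln\Pe$ for $\theta=0.7$ and $\alpha=2$.
\begin{center}
\begin{tabular}{c|ccc}
$n$&exact&from (\ref{bern})&lower bound stated in \cite{SM}\\\hline
100&7.78&7.71&9.61\\
1000&59.81&59.80&88.07\\
3000&173.55&173.55&262.43
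\end{tabular}
\end{center}

\subsection{A Singular Model}
Let ${\cal A}=\mathbb{R}^{p\times p}$ with the Frobenius norm. In both models, $P_\theta$ is the law of $\theta$ plus standard Gaussian noise, and $\Theta_i=\cK_i$ is the set of matrices of rank at most one and norm at most one. The prior is the law of ${\bm u}{\bm v}^\top$, where ${\bm u},{\bm v}$ are independent and uniform on the unit ball of $\mathbb{R}^p$. Let $\theta_1^*=0$ and $0<\|\theta_2^*\|<1$, so that only the second source carries a signal.

Condition \ref{Co1} holds with $M(a)=K(1+\|a\|)$. The prior mass bound follows because $({\bm u},{\bm v})\mapsto{\bm u}{\bm v}^\top$ is Lipschitz on a convex body. The variables $\|{\bm u}\|^p$ and $\|{\bm v}\|^p$ are uniform on $[0,1]$, and so
\[
\mu_i\{\|\theta\|\le\epsilon\}=\epsilon^p(1+p\ln(1/\epsilon)).
\]
The directions of ${\bm u}$ and ${\bm v}$ are uniform and independent of the norms. Hence the models are smooth of dimension $2p-1$ wherever $0<\|\theta\|<1$. Also, (\ref{vol}) holds with $(r_1,q_1)=(p/2,1)$ and $(r_2,q_2)=(p-1/2,0)$.

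We have $C_\lambda(z)=\frac12\lambda_1\lambda_2\|\theta_1-\theta_2\|^2$ and $D_i=\frac\alpha2\|\theta_i-\theta_i^*\|^2$. Thus $\Psi(\cdot,1/2)$ is a strictly convex quadratic function on all pairs of matrices. Its minimizer is
\[
\tilde\theta_1=\frac{\theta_2^*}{2(1+\alpha)},\qquad\tilde\theta_2=\theta_2^*-\tilde\theta_1,
\]
which lies in the smooth part of $\cK$. At this point $D_1=D_2$, so $\lambda(\tilde z)=1/2$. Therefore $\Phi\ge\Psi(\cdot,1/2)$ with equality at $\tilde z$, which proves Condition \ref{Co2}. Lemma \ref{L1} and Corollary \ref{C1} now give
\[
-\ln\Pe=\frac{\alpha}{1+\alpha}\,\frac{\|\theta_2^*\|^2}8\,n+\sqrt nX_n+\frac{p+1}4\ln n+\frac12\ln\ln n+O_P(1).
\]
The exponent is the fraction $\alpha/(1+\alpha)$ of $C^*$, and the coefficient of $\ln n$ is unbounded in $p$.

\appendices
\section{Proof of Lemma \ref{L1}}\label{A1}
1) Since $\EE e^{-R}=1$, we have $\mathbb{P}[R\le-2\ln m]\le m^{-2}$, and the Borel--Cantelli lemma gives the lower bound. Restricting the mixture to the ball of radius $1/m$ around $\eta^*$ gives $R\le\kappa\ln m+m^{-1}\sum_jM(s_j)$. The last term is almost surely bounded.

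2) Put $\varrho(\eta)^2:=D(P_{\eta^*}\|P_\eta)$ and $l(\eta):=\ln[P(s^m|\eta^*)/P(s^m|\eta)]$. Let $Z$ be the least number such that $|l-m\varrho^2|\le Z\sqrt m\,\varrho$ on $\cK$. In each of the three cases, $Z=O_P(1)$:
\begin{itemize}
\item If ${\cal A}$ is finite, all probabilities are bounded below on $\cK$. Pinsker's inequality then gives $\max_a|\ln P(a|\eta^*)-\ln P(a|\eta)|\le K\varrho$. Hence $Z\le K\sqrt m\,\|\hat P-P_{\eta^*}\|_1$, where $\hat P$ is the type of $s^m$.
\item In the Gaussian case, $Z$ is at most $\sqrt{2m}$ times the distance between the sample mean and the true mean.
\item In the regular case, $\varrho\ge c\|\eta-\eta^*\|$ near $\eta^*$ and $\varrho\ge c$ elsewhere. Apply the uniform central limit theorem \cite{JM} to $\nabla l$ near $\eta^*$ and to $l$ elsewhere.
\end{itemize}
By the definition of $Z$, we have $\frac12m\varrho^2-\frac12Z^2\le l\le\frac32m\varrho^2+\frac12Z^2$. For fixed $b>0$, (\ref{vol}) gives
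\[
\int_\cK e^{-bm\varrho^2}d\mu=\int_0^\infty e^{-t}\mu\{\eta\in\cK:\varrho^2\le t/(bm)\}\,dt\asymp m^{-r}(\ln m)^q .
\]
Since $e^{-R}\mu(\cK|s^m)=\int_\cK e^{-l}d\mu$, (\ref{red}) follows.

\section{Proof of (\ref{llt})}\label{A2}
We adapt the Fourier proof of the local limit theorem \cite{Stone}, \cite{Breiman}, allowing for $\|\beta_n\|=O(\sqrt{\ln\ln n})$. Put $\|g\|_*:=\sup_{s,u}(1+s^2)|g(s,u)|$. By (\ref{conc}), $\sqrt n\,|\EE g(S',U)|\le K\|g\|_*$, and clearly $|{\cal L}_ng|\le K\|g\|_*$. The given $g$ is a $\|\cdot\|_*$-limit of smooth compactly supported functions, and hence of Schwartz functions with compactly supported Fourier transform. So we may assume
\[
g(s,u)=\iint\hat g(t,\xi)e^{{\rm i}(ts+\xi\cdot u)}\,dt\,d\xi,\qquad\hat g\in C_c^\infty .
\]
Then $\EE g(S',U)=\iint\hat g\,\varphi_n$, where $\varphi_n(t,\xi):=\EE e^{{\rm i}(tS'+\xi\cdot U)}$. All estimates below are uniform on the support of $\hat g$.

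Let $\Pi:=(2\pi/h)\mathbb{Z}$ in the lattice case and $\Pi:=\{0\}$ otherwise. Fix a small $\delta>0$. We have $\bar Q\to\tilde Q$ in total variation and $\beta_n/\sqrt n\to0$. Hence $|\varphi_n(t,\xi)|^{1/n}\to|\EE_{\tilde Q}e^{{\rm i}tL}|$, and this limit is less than one for $t\notin\Pi$. So the points $t$ at distance at least $\delta$ from $\Pi$ contribute an exponentially small amount.

For $t_*\in\Pi$, put $\xi_n:=\xi+t_*\beta_n$. Since $e^{{\rm i}t_*S'}=e^{{\rm i}t_*(\tau_n+\beta_n\cdot U)}$,
\[
\varphi_n(t_*+t/\sqrt n,\xi)=e^{{\rm i}t_*\tau_n}\,\EE e^{{\rm i}Y},\qquad Y:=tS'/\sqrt n+\xi_n\cdot U .
\]
The variable $Y$ is a centered i.i.d.\ sum. We distinguish two ranges of $t$.

If $|t|\le\ln n$, then $\Var Y=\Var_{\tilde Q}(tL+\xi_n\cdot\psi)+O(\epsilon_n\ln^2n)$, because the covariances of $L$ and the scores are continuously differentiable in $(z,\lambda)$. The third absolute moments of the summands add up to $O(n^{-1/2}\ln^3n)$. Taylor expansion of the one-letter characteristic function gives
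\[
\EE e^{{\rm i}Y}=\exp\{-\tfrac12\Var_{\tilde Q}(tL+\xi_n\cdot\psi)\}+O(n^{-1/3}).
\]

If $\ln n\le|t|\le\delta\sqrt n$, then $\|\xi_n\|=o(|t|)$. Each summand has variance between $ct^2/n$ and $Kt^2/n$, and third absolute moment at most $K|t|^3n^{-3/2}$. For small $\delta$, this gives $|\EE e^{{\rm i}Y}|\le e^{-ct^2}$. The Gaussian function in the previous display obeys the same bound in this range.

Completing the square shows that the integral of that Gaussian function over $t\in\mathbb{R}$ is $\sigma^{-1}\sqrt{2\pi}\,e^{-\xi_n^\top\Sigma\xi_n/2}=\sigma^{-1}\sqrt{2\pi}\,\EE e^{{\rm i}\xi_n\cdot V}$. Only finitely many $t_*$ contribute, so
\[
\sigma\sqrt{2\pi n}\,\EE g(S',U)=2\pi\sum_{t_*\in\Pi}\int\hat g(t_*,\xi)\,\EE e^{{\rm i}t_*(\tau_n+\beta_n\cdot V)+{\rm i}\xi\cdot V}\,d\xi+o(1).
\]
The main term is ${\cal L}_ng$, by Poisson summation in the lattice case and by Fourier inversion otherwise.

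\section{Proof of Proposition \ref{P1}}\label{A3}
{\it Part 1).} A minimizer $z$ satisfies $\max_iD_i\le\Phi(z)\le C^*$. Hence all minimizers tend to $z^*$ as $\min_i\alpha_i\to\infty$, and then $\sum_i\lambda_i^*D_i\le C^*-C_{\lambda^*}(z)\to0$. Fix a small $\delta>0$. For large $\min_i\alpha_i$, all minimizers lie in ${\cal Z}:=\{D_1<\delta\}\times\{D_2<\delta\}$. This set shrinks to $z^*$, and it is convex because $\nabla^2D_i\succeq c\alpha_iI$ near $\theta_i^*$. On ${\cal Z}$ we have $P_{\theta_1}\ne P_{\theta_2}$ and $|\Psi(z,\lambda)-C_\lambda(z^*)|\le2\delta$, so $\lambda(z)$ is close to $\lambda^*$. By (\ref{schur}), $\nabla^2\Phi\succeq\Psi_{zz}\succeq(c\min_i\alpha_i-K)I$ on ${\cal Z}$. This proves Condition \ref{Co2}.

{\it Part 2): Condition \ref{Co1}.} Use natural parameters, and let $\phi_i$ be the sufficient statistics. The function $D_i$ is smooth and strictly convex, with compact sublevel sets \cite[Chapter 9]{BN}. Take $\cK_i:=\{D_i\le C^*+2\}$ and $M:=K(1+\|\phi_1\|+\|\phi_2\|)$. Each $\cK_i$ is a convex body inside the open natural parameter space, so items 1) and 2) hold. The function $D_{i,n}$ is convex, vanishes at $\theta_i^*$, and eventually exceeds $C^*+1$ on the boundary of $\cK_i$. It then exceeds $C^*+1$ outside $\cK_i$ as well. The posterior mass there is at most $e^{R_i-n(C^*+1)}$, so item 3) follows from Lemma \ref{L1}.

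{\it Location of the minimizers.} Let $z$ minimize $\Phi$. It is interior to $\cK$, since $D_i\le C^*$. Suppose that $P_{\theta_1}=P_{\theta_2}=:Q$. By convexity of $D_i$,
\[
f_i(\theta_i+t(\theta_i^*-\theta_i);Q)\le O(t^2)+(1-t)E<E
\]
for both $i$ and small $t>0$. By (\ref{var}) this contradicts minimality. So $P_{\theta_1}\ne P_{\theta_2}$, and $\lambda(z)$ is unique. By Danskin's theorem on the derivative of a maximum with a unique maximizer \cite{Danskin}, $\nabla_z\Psi(z,\lambda(z))=\nabla\Phi(z)=0$. If $\lambda(z)=1$, this reads $\nabla D_1(\theta_1)=0$, and then $E=D_1(\theta_1)=0$, which is false. Likewise $\lambda(z)\ne0$.

{\it Generic uniqueness.} Put $m_i:=\EE_{P_{\theta_i^*}}\phi_i$, which is a diffeomorphic function of $\theta_i^*$, and $\nu:=(\alpha_1,\alpha_2,m_1,m_2)$. Direct differentiation gives
\[
\nabla_{m_i}\Psi=-\alpha_iu_i,\quad u_i:=\lambda_i(\theta_i-\theta_i^*),\qquad\partial_{\alpha_i}\Psi=e_i:=\lambda_iD(P_{\theta_i^*}\|P_{\theta_i^*+u_i/\lambda_i}).
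\]
With $u_i$ held fixed,
\begin{align}
\partial e_i/\partial\lambda_i=-D(P_{\theta_i}\|P_{\theta_i^*}), \label{mono}
\end{align}
which is negative unless $u_i=0$.

By convexity of $D_i$, the minimizers remain in one compact set under small changes of $\nu$. So $E(\nu)$ is locally Lipschitz, and it is differentiable almost everywhere by Rademacher's theorem. Let $\nu$ be a point of differentiability. For each minimizer $z$, the function $\nu'\mapsto\Phi(z;\nu')-E(\nu')$ is nonnegative and vanishes at $\nu$. Hence $\nabla_\nu\Psi(z,\lambda(z))=\nabla E(\nu)$, and all minimizers have the same $u_i$ and $e_i$. If $u_1=u_2=0$, then $z=z^*$. Otherwise (\ref{mono}) determines $\lambda$, and then $u_i$ determines $\theta_i$. So the minimizer is unique.

{\it Generic nondegeneracy.} We claim that $(z,\lambda,\nu)\mapsto\nabla_{z,\lambda}\Psi$ is a submersion on the open set where $0<\lambda<1$ and $P_{\theta_1}\ne P_{\theta_2}$. Let $(\dot z,\dot\lambda)$ be orthogonal to the range of its derivative. By symmetry of second derivatives, $u_i$, $e_i$, and $\partial_\lambda\Psi$ all have zero derivative in the direction $(\dot z,\dot\lambda)$. If $z\ne z^*$, then (\ref{mono}) gives $\dot\lambda=0$, and $\dot u_i=0$ gives $\dot z=0$. If $z=z^*$, then $\dot u_i=0$ gives $\dot z=0$, and $\Psi_{\lambda\lambda}<0$ gives $\dot\lambda=0$. This proves the claim.

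By the parametric form of Sard's theorem \cite[Chapter 2]{GP}, zero is a regular value of $(z,\lambda)\mapsto\nabla_{z,\lambda}\Psi$ for almost every $\nu$. For such $\nu$ we have $\det{\sf H}\ne0$ at the minimizer. By (\ref{schur}), $\nabla^2\Phi$ is nonsingular there, and hence positive definite.

{\it Part 3).} Use the means as parameters. In the three cases, $C_\lambda(z)$ equals
\[
-\ln\sum_a\theta_1(a)^{\lambda_1}\theta_2(a)^{\lambda_2},\qquad\lambda_1\theta_1+\lambda_2\theta_2-\theta_1^{\lambda_1}\theta_2^{\lambda_2},\qquad\tfrac12\lambda_1\lambda_2\|\theta_1-\theta_2\|^2,
\]
where the Gaussian covariance has been normalized to the identity. Weighted geometric means are concave, so each expression is convex in $z$. Each $D_i$ has a positive definite Hessian in these coordinates. Thus $\Phi$ is convex. At any minimizer $0<\lambda(z)<1$, as shown above, so (\ref{schur}) gives $\nabla^2\Phi\succeq\Psi_{zz}\succ0$. A convex function with a nondegenerate minimizer has no other minimizer, and Condition \ref{Co2} follows.

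\end{document}
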